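# How the Condition Number of Monteiro-Zhang Scalings Limits the Order of Convergence of Predictor-Corrector Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider predictor-corrector interior-point algorithms with unit corrector steps for monotone semidefinite linear complementarity problems having a strictly complementary solution. We determine the best Q-order that problem-dependent predictor step lengths can guarantee for a whole class of Monteiro-Zhang scalings. With one corrector per iteration and commutative scalings of condition number at most $\bar\kappa$, this order is exactly $7/5$ for every $\bar\kappa>1$. If the condition numbers are $1+O(\tau^s)$, where $\tau$ is the path parameter and $0\le s\le 3/8$, it is exactly $(7-2s)/(5-2s)$. For arbitrary nonsingular scalings it is exactly $7/5$, $16/9$ and $2$ with one, two and at least three correctors. One $2\times2$ semidefinite program, started on an infeasible central trajectory, shows that no rule for the predictor steps can guarantee more.

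## 1 Introduction

In semidefinite programming (SDP), the local speed of an interior-point algorithm depends on how its Newton equation is symmetrized. This paper measures that dependence.

Write $\mathcal S$ for the space of symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{Tr}XY$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ whose linearity space $\mathcal F_0$ is monotone, that is, $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The semidefinite linear complementarity problem (SDLCP) of Kojima, Shindoh and Hara [4] is:

$$\text{find }(X,Y)\in\mathcal F\text{ with }X\succeq O,\ Y\succeq O,\ X\bullet Y=0.\tag{1}$$

Given a positive definite pair $Z^0=(X^0,Y^0)$ and any $\bar Z\in\mathcal F$, put

$$\tau_0=X^0\bullet Y^0/n,\qquad \mathcal F(\tau)=\mathcal F+(\tau/\tau_0)(Z^0-\bar Z).$$

The central trajectory consists of the positive definite pairs $Z(\tau)=(X(\tau),Y(\tau))\in\mathcal F(\tau)$ with $X(\tau)Y(\tau)=\tau I$. We follow it by Newton steps symmetrized with Zhang's operator [14],

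$$H_P(M)=\tfrac12\left[PMP^{-1}+(PMP^{-1})^T\right].$$

Any nonsingular $P$ is called a *scaling*. It is *commutative*, in the sense of Monteiro and Zhang [9], if $PXYP^{-1}$ is symmetric. The Nesterov-Todd (NT) scaling and the two HKM scalings $X^{-1/2}$ and $Y^{1/2}$ are commutative. The choice $P=I$ gives the Alizadeh-Haeberly-Overton (AHO) direction. By the *condition number* of a scaling we mean

$$\kappa=\lambda_{\max}(PXP^T)/\lambda_{\min}(PXP^T).$$

Shida [13] studied a predictor-corrector algorithm with arbitrary commutative scalings. His Theorem 3.2 derives a Q-order $\nu$ from assumptions on the generated sequence. His Corollary 3.6 and Remark 3.8 carry such assumptions from one sequence of scalings to others with bounded $\kappa$ (his $\kappa(T^k)$). This leaves open which orders can actually be obtained throughout such a class, and whether the order survives the transfer.

Earlier results concern particular directions or need further assumptions. Kojima, Shida and Shindoh [2] and Potra and Sheng [10] obtained superlinear convergence for HKM directions from tangential approach to the trajectory, and Sheng, Potra and Ji [12] treated more general scalings in this way. For the NT direction on strictly complementary SDPs, Luo, Sturm and Zhang [6] obtained the order $2/(1+2^{-m})$ with $m$ correctors, namely $4/3$, $8/5$, $16/9,\dots$. (We quote the journal version. The abstract of the 1996 report has $2^{-2m}$ in place of $2^{-m}$.) The AHO direction gives quadratic convergence [3, 5], and higher-order AHO methods are studied in [7]. Under nondegeneracy, Ji, Potra and Sheng [1] obtained the orders $3/2$ and $2$ when $\|P\|\|P^{-1}\|$ is bounded in the corrector or in both steps. That hypothesis excludes bounded $\kappa$ when the limit of $X$ is singular and nonzero.

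In this paper we find the exact orders below, for strictly complementary problems and unit corrector steps. Corollary 4.3 is the precise statement.

| Scalings | Correctors | Best guaranteed Q-order |
|---|---|---|
| commutative, $\kappa\le\bar\kappa$, for any $\bar\kappa>1$ | 1 | $7/5$ |
| commutative, $\kappa\le1+A\tau^s$, $A>0$, $0\le s\le3/8$ | 1 | $(7-2s)/(5-2s)$ |
| arbitrary | 1, 2, at least 3 | $7/5$, $16/9$, $2$ |

The last row exceeds the orders of [6] for every $m$, and needs no assumption on the scalings, no nondegeneracy and no feasible start. The first two rows show that the order does not transfer between scalings, even when $\kappa\to1$.

Section 2 describes the algorithm and estimates its steps. Section 3 attains the orders in the table, and Section 4 shows that they cannot be improved.

We use Frobenius norms, with $\|(U,V)\|^2=\|U\|^2+\|V\|^2$. The components of a pair $\Gamma$ are $\Gamma_X$ and $\Gamma_Y$. In Sections 2 and 3, constants written $C$ or hidden in $O(\cdot)$ may depend on the problem and on $Z^0$, but not on $\tau$, the step lengths or the scalings. We put

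$$\nu_1=\frac75,\qquad\nu_2=\frac{16}9,\qquad\nu_m=2\ \ (m\ge3),\qquad\nu(s)=\frac{7-2s}{5-2s}.$$

## 2 Predictor-Corrector Interior-Point Algorithm

We assume the following throughout.

**Hypothesis 2.1.** The SDLCP (1) has a solution with $X+Y\succ O$.

We use one published result. Under Hypothesis 2.1, the point $Z(\tau)$ exists uniquely for $0<\tau\le\tau_0$, and $Z(\cdot)$ extends analytically to $[0,\tau_0]$ (Preiß and Stoer [11]).

Differentiating $X(\tau)Y(\tau)=\tau I$ at $0$ shows that the ranks of $X(0)$ and $Y(0)$ add up to at least $n$. Also $X(0)Y(0)=O$. A congruence $(X,Y,P)\mapsto(L^{-1}XL^{-T},L^TYL,PL)$ preserves monotonicity, $\kappa$ and the Newton equations below. We may therefore assume in Sections 2 and 3 that

$$X(0)=\Pi_B=\operatorname{diag}(I,O),\qquad Y(0)=\Pi_N=\operatorname{diag}(O,I).$$

We rescale the corresponding blocks by powers of $\sqrt\tau$, as is done in [6, 11]. From the blocks of $X(\tau)$ and $Y(\tau)$ form

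$$Q_\tau=\begin{pmatrix}X_{BB}^{1/2}&O\\X_{NB}X_{BB}^{-1/2}&Y_{NN}^{-1/2}\end{pmatrix},\qquad G_\tau=\Pi_B+\sqrt\tau\,\Pi_N,\qquad L_\tau=Q_\tau G_\tau .$$

The matrix $Q_\tau$ is smooth and nonsingular on $[0,\tau_0]$, and $Q_0=I$. The Schur complement of $X_{BB}$ in $X(\tau)$ is $\tau Y_{NN}^{-1}$, so $X(\tau)=L_\tau L_\tau^T$. Hence the map

$$\mathcal L_\tau(U,V)=(L_\tau^{-1}UL_\tau^{-T},\ \tau^{-1}L_\tau^TVL_\tau)$$

sends $Z(\tau)$ to $(I,I)$, and the subspace $\mathcal L_\tau\mathcal F_0$ is monotone.

The *deviation* of $Z=(X,Y)\in\mathcal F(\tau)$ is

$$\Delta=(U,V)=\mathcal L_\tau(Z-Z(\tau))\in\mathcal L_\tau\mathcal F_0,\qquad\delta=\|\Delta\|.$$

If $\delta\le1/4$, then $X,Y\succ O$ and the eigenvalues of $XY/\tau$ lie in $[(1-\delta)^2,(1+\delta)^2]$.

We define three orthogonal projections on pairs $(U,V)$:

- $\pi_0$ keeps the blocks $U_{BB}$ and $V_{NN}$;
- $\pi_1$ keeps the off-diagonal blocks;
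- $\pi_2$ keeps the blocks $U_{NN}$ and $V_{BB}$.

Put $\mathcal D_r=\pi_0+r^{-1/2}\pi_1+r^{-1}\pi_2$. Then $\mathcal L_\tau$ is the congruence by $Q_\tau$ followed by $\mathcal D_\tau$. For $0\le t\le\tau$, the matrix $G_\tau^{-1}Q_\tau^{-1}Q_tG_\tau$ and its inverse are $I+O(\sqrt\tau)$. Taking $t=0$ and $t=r\tau$, where $0<r\le1$, gives

$$\mathcal L_\tau=(\mathrm{id}+O(\sqrt\tau))\,\mathcal D_\tau,\qquad\mathcal L_{r\tau}=\mathcal D_r\,(\mathrm{id}+O(\sqrt\tau))\,\mathcal L_\tau.\tag{2}$$

Let $\Theta=\mathcal L_\tau(\tau\dot Z(\tau))$. Differentiating $X(\tau)Y(\tau)=\tau I$ and $X(\tau)=Q_\tau G_\tau^2Q_\tau^T$ yields

$$\Theta_X+\Theta_Y=I,\qquad\Theta_X=\Pi_N+O(\sqrt\tau),\qquad\Theta_Y=\Pi_B+O(\sqrt\tau).\tag{3}$$

The next lemma is a version of Monteiro's scaling-independent estimate [8].

**Lemma 2.2.** Let $\delta\le1/4$. For every scaling $P$ and every matrix $R$, the equation

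$$H_{PL_\tau}\big(\Gamma_X(I+V)+(I+U)\Gamma_Y+R\big)=O\tag{4}$$

has a unique solution $\Gamma\in\mathcal L_\tau\mathcal F_0$, and $\|\Gamma\|\le3\|R\|$.

*Proof:* The argument of $H$ in (4) is $M=\Gamma_X+\Gamma_Y+E$, where $E=\Gamma_XV+U\Gamma_Y+R$. The equation says that $WM+M^TW=O$ for $W=(PL_\tau)^TPL_\tau$. In an orthonormal eigenbasis of $W$ this reads $w_iM_{ij}+w_jM_{ji}=0$. Since $M$ and $E$ have the same skew part,

$$\|\operatorname{sym}M\|\le\frac{w_{\max}-w_{\min}}{w_{\max}+w_{\min}}\,\|\operatorname{skew}E\|.\tag{5}$$

By monotonicity,

$$\|\Gamma\|\le\|\Gamma_X+\Gamma_Y\|\le\|\operatorname{skew}E\|+\|\operatorname{sym}E\|\le\sqrt2\,(\delta\|\Gamma\|+\|R\|).$$

This gives the bound. The case $R=O$ shows that the square linear system (4) is nonsingular. ∎

The following is Algorithm 2.3 of [13] with $m$ unit corrector steps, free predictor step lengths and no stopping tests.

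**Algorithm 2.3.**

**Step 0:** Choose $m\ge1$ and a positive definite pair $Z^0$. Let $k=0$.

**Step 1:** (Predictor Step) At $Z=(X,Y)=Z^k$, choose a scaling $P$ and solve
$$Z+dZ\in\mathcal F,\qquad H_P(XY+dX\,Y+X\,dY)=O.$$
Choose $\alpha_k\in[0,1)$. Replace $Z$ by $Z+\alpha_k\,dZ$, and let $\tau_{k+1}=(1-\alpha_k)\tau_k$.

**Step 2:** (Corrector Steps) Do the following $m$ times: choose a scaling $P$, solve
$$dZ\in\mathcal F_0,\qquad H_P(XY+dX\,Y+X\,dY-\tau_{k+1}I)=O,$$
and replace $Z$ by $Z+dZ$.

**Step 3:** Let $Z^{k+1}=Z$, increase $k$ by one, and go to Step 1.

Every generated point, including the intermediate ones, lies in $\mathcal F(\tau)$ for the current value of $\tau$, and its deviation refers to that value. A subscript $c$ marks quantities after a predictor step. A superscript $+$ marks quantities after a corrector step.

**Lemma 2.4.** Let $\delta\le1/4$.

(i) A predictor step of length $\alpha=1-r$ gives
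$$\|\pi_i\Delta_c\|\le C\,(\delta+\alpha^2\tau^{2-i/2})\,r^{-i/2}\qquad(i=0,1,2).$$

(ii) After a corrector step, $\Delta^+$ solves (4) with $R=-UV$. Moreover,
$$\delta^+\le3\|UV\|\le\tfrac32\delta^2,\qquad\|UV\|\le2\delta\,(\|\pi_0\Delta\|+\|\pi_1\Delta\|).$$

*Proof:* (i) The condition $Z+dZ\in\mathcal F$ means that $\Gamma=\mathcal L_\tau dZ+\Theta$ lies in $\mathcal L_\tau\mathcal F_0$. By (3), the predictor equation is (4) with

$$R=U\Theta_X+\Theta_YV+UV.\tag{6}$$

Hence $\|\Gamma\|\le C\delta$. The Taylor remainder $\Omega=Z(\tau)-\alpha\tau\dot Z(\tau)-Z(r\tau)$ has norm at most $C\alpha^2\tau^2$. By (2),

$$\Delta_c=\mathcal D_r\big(\Delta+\alpha\Gamma+O(\sqrt\tau\,\delta)\big)+\mathcal L_{r\tau}\Omega,\qquad\|\pi_i\mathcal L_{r\tau}\Omega\|\le C\alpha^2\tau^2(r\tau)^{-i/2},\tag{7}$$

which proves (i).

(ii) Substitute $\mathcal L_\tau dZ=\Delta^+-\Delta$ in the corrector equation and apply Lemma 2.2. For the last bound, let $(U_2,V_2)=\pi_2\Delta$. Then $U_2V_2=O$, so $UV=(U-U_2)V+U_2(V-V_2)$. ∎

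The identity $U_2V_2=O$ is the source of our improvement over [6]. A long predictor step magnifies $\pi_2\Delta$ the most, but the square of that component does not enter the corrector error.

**Lemma 2.5.** Let $0<\gamma\le1/4$ and $\bar\tau>0$, and suppose $\delta\le\gamma$ at $Z^0$. There is a finite sequence of predictor step lengths which, for all scalings, keeps $\delta\le\gamma$ and ends at an iterate with $\tau\le\bar\tau$ and $\delta\le\tau^{3/2}$.

*Proof:* By Lemma 2.4(ii), a fixed number of iterations with $\alpha=0$ brings $\delta$ from $\gamma$ below any prescribed positive level. By Lemma 2.4(i), there is an $\epsilon\in(0,1)$ such that $\delta\le\epsilon$ and $\alpha=\epsilon$ imply $\delta_c\le\gamma$. Alternate these two operations until $\tau\le\bar\tau$, and finish with the first. ∎

## 3 Local Convergence

Fix $m$ and a class of scalings. We call an order $\nu>1$ *attainable* if the following holds for every problem satisfying Hypothesis 2.1, every $\gamma\in(0,1/4]$ and every $Z^0$ with $\delta\le\gamma$. There are predictor step lengths with

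$$\tau_k\to0,\qquad\tau_{k+1}=O(\tau_k^\nu),$$

such that all generated points satisfy $\delta\le\gamma$, whichever scalings are taken from the class. The gap $X^k\bullet Y^k$ is then within constant factors of $\tau_k$, so it has Q-order at least $\nu$.

**Theorem 3.1.** Let $0<\gamma\le1/4$. There are $K,\bar\tau>0$ with the following property, for arbitrary scalings. If an iterate satisfies $\tau\le\bar\tau$ and $\delta\le\tau^{3/2}$, and $\tau_{k+1}\ge K\tau_k^{\nu_m}$ from then on, then all later points satisfy $\delta\le\gamma$. In particular, $\nu_m$ is attainable for the class of all scalings.

*Proof:* Take $K\ge1$ and $\bar\tau\le\gamma$. Let $a=1$ if $m=1$, and $a=3/2$ otherwise. We show that an iteration with $r=\tau_{k+1}/\tau_k\ge K\tau^{\nu_m-1}$ preserves the inequality $\delta\le\tau^a$.

Lemma 2.4(i) gives

$$\delta_c\le C\tau/r\le C/K,\qquad\|\pi_0\Delta_c\|+\|\pi_1\Delta_c\|\le C\tau^ar^{-1/2}.$$

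For large $K$ we have $\delta_c\le\gamma$. By Lemma 2.4(ii), the first corrector leaves a deviation of norm at most $C\tau^{a+1}r^{-3/2}$. Each further corrector squares this bound up to a constant, and no corrector increases $\delta$.

For $m=1$, $m=2$ and $m\ge3$, the final value of $\delta/(r\tau)^a$ is therefore at most

$$C\tau r^{-5/2},\qquad C\tau^{7/2}r^{-9/2},\qquad C\tau^{17/2}r^{-15/2},$$

respectively. Each is at most $C/K$, hence at most $1$ for large $K$.

For attainability, decrease $\bar\tau$ until $K\bar\tau^{\nu_m-1}\le1/2$, apply Lemma 2.5, and then take $\tau_{k+1}=K\tau_k^{\nu_m}$. ∎

We next show that a scaling with $\kappa$ near $1$ nearly decouples the diagonal blocks from the off-diagonal ones.

**Lemma 3.2.** If $\Gamma\in\mathcal L_\tau\mathcal F_0$, then each $\pi_i\Gamma$ lies within distance $C\sqrt\tau\,\|\Gamma\|$ of $\mathcal L_\tau\mathcal F_0$.

*Proof:* Only small $\tau$ needs an argument. Let $\mathcal G_i=\{v\in\mathcal F_0:\pi_jv=0\text{ for }j>i\}$, and let $\mathcal V_i$ be a complement of $\mathcal G_{i-1}$ in $\mathcal G_i$. Then $\mathcal F_0=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$, and $\pi_i$ is injective on $\mathcal V_i$.

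Write $\Gamma=\sum_i\Gamma_i$ with $\Gamma_i=\mathcal L_\tau(\tau^{i/2}v_i)$ and $v_i\in\mathcal V_i$. By (2), $\Gamma_i=\pi_iv_i+O(\sqrt\tau\,\|v_i\|)$. For small $\tau$, injectivity gives $\sum_i\|v_i\|\le C\|\Gamma\|$. Thus $\|\pi_i\Gamma-\Gamma_i\|\le C\sqrt\tau\,\|\Gamma\|$. ∎

Let $R^{\rm d}$ and $R^{\rm o}$ denote the block-diagonal and off-diagonal parts of a matrix $R$.

**Lemma 3.3.** In Lemma 2.2, put $\omega=\kappa-1+\delta+\sqrt\tau$. Then

$$\|(\pi_0+\pi_2)\Gamma\|\le\|R^{\rm d}\|+C\omega\|R\|,\qquad\|\pi_1\Gamma\|\le\|R^{\rm o}\|+C\omega\|R\|.$$

*Proof:* Since $PXP^T=PL_\tau(I+U)(PL_\tau)^T$, we have $w_{\max}/w_{\min}\le\kappa(1+\delta)/(1-\delta)$. The factor in (5) is thus at most $\kappa-1+\delta$. Also $\|E-R\|\le3\delta\|R\|$. Therefore

$$\Gamma_X+\Gamma_Y=-\operatorname{sym}R+O(\omega\|R\|).$$

Let $\Gamma^*$ be either $(\pi_0+\pi_2)\Gamma$ or $\pi_1\Gamma$. Lemma 3.2 and monotonicity give

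$$\|\Gamma^*\|\le\|\Gamma^*_X+\Gamma^*_Y\|+C\sqrt\tau\,\|\Gamma\|.$$

The sum $\Gamma^*_X+\Gamma^*_Y$ is the block-diagonal or the off-diagonal part of $\Gamma_X+\Gamma_Y$, and the assertion follows. ∎

**Theorem 3.4.** Let $m=1$, $A>0$ and $0\le s\le3/8$. The order $\nu(s)$ is attainable for the class of scalings that satisfy, at the point where they are used,

$$\kappa\le1+A(\tau^s+\delta).\tag{8}$$

*Proof:* Put $a=1-s\ge5/8$ and $t=\nu(s)-1=1/(a+3/2)$, so that $2/5\le t<1/2$. Choose $\chi$ with

$$\max\{1-t,\ a-t/2\}<\chi<\min\Big\{a,\ \frac{2a-t}{1+t}\Big\}.\tag{9}$$

This is possible because $1-t\le3/5<a$, $\ t<1$, and $1+t-t^2<5/4\le2a$. Note that $1/2<\chi<1$.

We show that an iteration with $r=K\tau^t$ preserves

$$\delta\le\tau^\chi,\qquad\|\pi_1\Delta\|\le\tau^a,\tag{10}$$

provided that $K\ge1$ is large and $\tau$ is then small enough. The constants $C$ may depend on $A$ but not on $K$. Put

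$$\epsilon_1=\tau^a/\sqrt r,\qquad\epsilon_2=\tau/r.$$

For small $\tau$ we have $r\le1/2$ and, by (9), $\tau\le\tau^\chi\le\epsilon_i\le1$ for $i=1,2$. Also

$$\tau^s\epsilon_1\le\epsilon_2,\qquad\epsilon_1^2\le\epsilon_2.\tag{11}$$

*The predictor.* By (10), $\delta\le\sqrt\tau$, and hence $\omega\le C\tau^s$. Lemma 3.2 provides $\Delta'=(U',V')\in\mathcal L_\tau\mathcal F_0$ with $\Delta'=\pi_2\Delta+O(\tau)$. Let $\Gamma$ be as in the proof of Lemma 2.4(i). By (3) and (6), the pair $\Gamma'=\Gamma+\Delta'$ solves (4) with the matrix

$$R-U'(I+V)-(I+U)V'=\Pi_B(U+V)\Pi_N+O(\tau)$$

in place of $R$. This matrix has norm $O(\tau^a)$, and its block-diagonal part is $O(\tau)$. Since $a+s=1$, Lemmas 2.2 and 3.3 give $\Gamma'=O(\tau^a)$ and $(\pi_0+\pi_2)\Gamma'=O(\tau)$. Consequently

$$\Delta+\alpha\Gamma=\pi_0\Delta+\pi_1(\Delta+\alpha\Gamma')+r\,\pi_2\Delta+O(\tau).$$

Inserting this in (7), we obtain

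$$\|\pi_0\Delta_c\|\le C\min\{\epsilon_1,\epsilon_2\},\qquad\|\pi_1\Delta_c\|\le C\epsilon_1,\qquad\|\pi_2\Delta_c\|\le C\epsilon_2.$$

In particular, $\delta_c\le\gamma$ for small $\tau$.

*The corrector.* Now $R=-U_cV_c$, and

$$\|R\|\le C\epsilon_1(\epsilon_1+\epsilon_2),\qquad\|R^{\rm o}\|\le C\epsilon_1\epsilon_2,\qquad\omega\le C(\tau^s+\epsilon_1+\epsilon_2).$$

Lemma 3.3 and (11) give

$$\|\pi_1\Delta^+\|\le C\epsilon_1\epsilon_2=CK^{-1/t}(r\tau)^a,$$

which is at most $(r\tau)^a$ for large $K$. Lemma 2.2 gives $\delta^+\le C(r\tau)^a+C\tau^{2a-t}$. By (9), this is at most $(r\tau)^\chi$ for small $\tau$.

Thus (10) is preserved. Lemma 2.5 supplies a first iterate satisfying it. ∎

**Remark 3.5.** The NT and HKM scalings have $\kappa\le(1+\delta)^2/(1-\delta)^2\le1+8\delta$, so they satisfy (8) for every $s$. In particular, the reference scaling $X^{-1/2}$ of [13, Corollary 3.6] allows an order strictly greater than $7/5$.

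## 4 Lower Bounds

Let $n=2$ and

$$\mathcal F=\{(X,Y):X_{11}=1,\ X_{12}=0,\ Y_{22}=1\}.\tag{12}$$

This is the SDP of minimizing $X_{22}$ subject to $X_{11}=1$, $X_{12}=0$ and $X\succeq O$. Its only solution, $(\operatorname{diag}(1,0),\operatorname{diag}(0,1))$, is strictly complementary and nondegenerate. We start from

$$\tau_0=\frac1{100},\qquad X^0=\begin{pmatrix}1&\tau_0/2\\ \tau_0/2&\ \dfrac{\tau_0}{1+\tau_0}+\dfrac{\tau_0^2}4\end{pmatrix},\qquad Y^0=\tau_0(X^0)^{-1}.\tag{13}$$

Then $Z^0=Z(\tau_0)$, and $\mathcal F(\tau)$ is given by $X_{11}=1$, $X_{12}=\tau/2$ and $Y_{22}=1+\tau$.

Fix $\sigma_0\in(0,1/4]$ and $s\in[0,1/2]$. At a point with parameter $\tau$ and Cholesky factorization $X=LL^T$, we use the scaling

$$P=(I+\sigma\Sigma)^{-1/2}L^{-1},\qquad\sigma=\sigma_0\tau^s,\qquad\Sigma=\begin{pmatrix}\xi&\zeta\\ \zeta&-\xi\end{pmatrix},$$

with one of the following rules.

**Rule C.** $\Sigma$ is the traceless part of $L^TYL$, divided by its spectral norm. If that part vanishes, $\Sigma=O$.

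**Rule N.** $\xi=0$ and $\zeta=1$.

Rule C is commutative, since it gives $PXYP^{-1}=L^TYL$. Under both rules $PXP^T=(I+\sigma\Sigma)^{-1}$, so

$$\kappa\le\frac{1+\sigma}{1-\sigma}\le1+3\sigma_0\tau^s.\tag{14}$$

We call a run *admissible* if all its points are positive definite and satisfy $X\bullet Y\le\Lambda\tau$ for some constant $\Lambda$. This covers runs with $\delta\le1/4$, and runs in the narrow or wide neighborhoods of [13]. In this section the positive constants $c$ and $C$ may depend on the run, but not on $k$.

**Theorem 4.1.** Consider an admissible run of Algorithm 2.3 on (12), (13), with any predictor step lengths, in one of these cases:

(i) $m=1$, Rule C, and $\nu=\nu(s)$;

(ii) $m=2$, Rule N with $s=0$, and $\nu=16/9$;

(iii) $m$ arbitrary, either rule, and $\nu=2$.

If $\liminf\alpha_k>0$, then

$$X^k\bullet Y^k=2\tau_k\ge\exp(-C\nu^k).\tag{15}$$

Consequently, in no admissible run does $\tau_k$ converge to zero with Q-order greater than $\nu$.

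To prove the theorem we solve the Newton systems explicitly. Both rules are invariant under congruence by unit lower triangular matrices. Before each step we apply the one that makes $X$ diagonal, and write

$$X=\begin{pmatrix}1&0\\0&q\end{pmatrix},\quad Y=\begin{pmatrix}p&b\\b&y\end{pmatrix},\quad dX=\begin{pmatrix}0&dx\\dx&dq\end{pmatrix},\quad dY=\begin{pmatrix}dp&db\\db&dy\end{pmatrix}.$$

These congruences do not change $q=\det X$, $b=(XY)_{12}$, $y$, $dx$ or $dy$. Thus $y=1+\tau$. A predictor has $dx=-\tau/2$ and $dy=-\tau$, and a corrector has $dx=dy=0$. Put

$$e=qy-\tau,\qquad u=(qy-p)/2.$$

Unless $u=b=0$, Rule C gives

$$\zeta=\frac{b\sqrt q}{\sqrt{u^2+b^2q}}.\tag{16}$$

The matrix $(P^TP)^{-1}$ is a positive multiple of $\begin{pmatrix}1&g\\g&h\end{pmatrix}$, where

$$g=\frac{\sigma\zeta\sqrt q}{1+\sigma\xi},\qquad h=q\,\frac{1-\sigma\xi}{1+\sigma\xi}.$$

When $b\ge0$, we therefore have

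$$0\le\tfrac45\sigma\zeta\sqrt q\le g\le\tfrac13\sqrt q,\qquad\tfrac35q\le h\le\tfrac53q.\tag{17}$$

Let $\beta=0$ for a predictor and $\beta=1$ for a corrector. The equation $H_P(M)=O$ says that $P^TPM$ is skew-symmetric. So the Newton equation holds exactly when, for some scalar $w$,

$$\begin{pmatrix}p+dp+b\,dx-\beta\tau&b+db+y\,dx\\ q(b+db)+p\,dx+b\,dq&\ q(y+dy)+y\,dq+b\,dx-\beta\tau\end{pmatrix}=w\begin{pmatrix}-g&1\\-h&g\end{pmatrix}.\tag{18}$$

The two off-diagonal entries give

$$(q+h)w=2u\,dx-b\,dq.\tag{19}$$

Let $D=y(q+h)+gb$.

**Lemma 4.2.** Under either rule, all points of an admissible run satisfy $b\ge0$, $e\ge0$ and $q\le\tau_0$. A corrector step gives

$$b^+=be/D,\qquad e^+=u^+=g\,b^+,\tag{20}$$

and a predictor step of length $\alpha$ gives

$$b_c\ge\tfrac14b+\tfrac12\alpha^2\tau^2,\qquad e_c\ge\tfrac14\alpha\,gb+\tfrac25\alpha^2\tau^2.\tag{21}$$

*Proof:* We use induction, and prove in addition that $e=u\le b/30$ at the start of every iteration. At $Z^0$ we have $b=e=u=0$ and $q<\tau_0$.

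For a corrector, (18) gives $y\,dq=gw-e$, and then (19) gives $w=be/D$. The unit step produces

$$b^+=w,\qquad p^+=\tau-gw,\qquad q^+y=\tau+gw,$$

which proves (20). Since $gw\le e$, we have $dq\le0$. By (17), $g\le1/30$. All the inductive claims therefore hold after the step.

For a predictor, (18) and (19) give

$$-y\,dq=q-\tfrac12\tau b-gw,\qquad Dw=bq-\tfrac12\tau b^2-y\tau u.$$

Here $y\le1.01$, and $e=u\ge0$ implies $p\le\tau\le qy$. From $b^2<py$ we get $b\le0.11$ and $gb\le qy/3$. Hence

$$1.6\,q\le D\le3.03\,q,\qquad0.9\,bq\le Dw\le bq,$$

so that $b/4\le w\le5b/8$. It follows that $-y\,dq\ge0.73\,q$, and so $-dq\ge0.7\,\tau$.

Computing $\det X$ and $(XY)_{12}$ after the step, and using (18), we find

$$\begin{aligned}q_c&=q+\alpha\,dq-\alpha^2\tau^2/4,\\ b_c&=(1-\alpha)b+\alpha w+\alpha^2\tau^2/2,\\ e_c&=(1-\alpha)e+\alpha(gw+\tau b/2)+\alpha^2\tau\,(-dq-\tau y_c/4).\end{aligned}$$

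These identities give $q_c\le q$ and (21). ∎

*Proof of Theorem 4.1:* At $Z^k$ we have $e=u$, which means $X^k\bullet Y^k=p+qy=2\tau_k$.

At every point, admissibility and $e\ge0$ give $c\tau\le q\le C\tau$ and $b\le C\sqrt\tau$. Hence

$$D\le C\tau,\qquad c\,\sigma\zeta\sqrt\tau\le g\le C\sqrt\tau.\tag{22}$$

Let $b_k$ be the value of $b$ at $Z^k$. We consider only $k$ so large that $\alpha_k\ge c$.

(i) By (20) and (22), $0\le u\le C\sqrt{\tau_k}\,b_k$ at $Z^k$. So (16) gives $\zeta\ge c$ in the predictor whenever $b_k>0$. Combining (20), (21) and (22), we obtain $b_{k+1}>0$ and

$$b_{k+1}\tau_{k+1}\ge c\,b_k\big(b_k\tau_k^{1/2+s}+\tau_k^2\big).\tag{23}$$

Let $t=\nu-1=2/(5-2s)$. The last factor is at least its weighted geometric mean

$$\big(b_k\tau_k^{1/2+s}\big)^t\big(\tau_k^2\big)^{1-t}=b_k^{\,t}\,\tau_k^{1+t}.$$

Thus $\Phi_k=b_k\tau_k$ satisfies $\Phi_{k+1}\ge c\,\Phi_k^\nu$.

(ii) Put $B_k=b_k+\tau_k^2$. By (21), $b_c\ge cB_k$ and $e_c\ge c\tau_k^2$. Since $\zeta=1$ and $\sigma=\sigma_0$, the first corrector gives

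$$b^+\ge c\,B_k\tau_k^2/\tau_{k+1},\qquad e^+\ge c\sqrt{\tau_{k+1}}\;b^+.$$

The second corrector then gives $b_{k+1}\ge c\,B_k^2\tau_k^4\tau_{k+1}^{-5/2}$. Therefore

$$B_{k+1}\ge b_{k+1}^{8/9}\,\tau_{k+1}^{2/9}\ge c\,(B_k\tau_k^2)^{16/9}\,\tau_{k+1}^{-2}.$$

Thus $\Phi_k=B_k\tau_k^2$ satisfies $\Phi_{k+1}\ge c\,\Phi_k^\nu$.

(iii) By (21), $\Lambda\tau_{k+1}\ge e_c\ge c\tau_k^2$. Thus $\Phi_k=\tau_k$ satisfies $\Phi_{k+1}\ge c\,\Phi_k^\nu$.

In each case $0<\Phi_k\le\tau_k$ for large $k$, and the recursion gives $\log(1/\Phi_k)\le C\nu^k$. This proves (15).

Finally, suppose $\tau_k\to0$ and $\tau_{k+1}=O(\tau_k^{\nu'})$ with $\nu'>\nu$. Then $\alpha_k\to1$ and $\log(1/\tau_k)\ge c(\nu')^k$ for large $k$, which contradicts (15). ∎

**Corollary 4.3.** For Algorithm 2.3, the largest attainable order is:

(i) $7/5$, if $m=1$ and the class consists of the commutative scalings with $\kappa\le\bar\kappa$, for any $\bar\kappa>1$;

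(ii) $(7-2s)/(5-2s)$, if $m=1$, $A>0$, $0\le s\le3/8$, and the class consists either of the commutative scalings with $\kappa\le1+A\tau^s$ or of all scalings satisfying (8);

(iii) $\nu_m$, if the class consists of all scalings.

*Proof:* Theorems 3.1 and 3.4 show that these orders are attainable. By (14), the scalings of Theorem 4.1 belong to the respective classes when $\sigma_0$ is small, so no larger order is. ∎

The one-corrector bound does not depend on an infeasible start. If noncommutative scalings are allowed, it also survives damping of the corrector.

**Proposition 4.4.** Let $m=1$, and consider the monotone SDLCP

$$\mathcal F=\{(X,Y):X_{11}=1,\ X_{12}=0,\ Y_{22}=1+X_{22}\},$$

which has the same unique solution as (12). Start from any strictly feasible point with $Y_{12}>0$ and $X_{22}Y_{22}>Y_{11}$. Such points exist arbitrarily near the central trajectory. Use either Rule C with unit corrector steps, or Rule N with arbitrary corrector step lengths in $[0,1]$. Then in no admissible run does $\tau_k$ converge to zero with Q-order greater than $\nu(s)$.

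*Proof:* Monotonicity holds because $U\bullet V=U_{22}^2$ on $\mathcal F_0$. Equations (18) and (19) apply with $y=1+q$, $dx=0$ and $dy=dq$. With $f=qy-\beta\tau$ and $D'=(q+y)(q+h)+gb$, they give

$$w=bf/D',\qquad-dq=(q+h)f/D'.$$

A step of either kind, of length $\alpha$, replaces $b$ and $e$ by

$$(1-\alpha)b+\alpha w\qquad\text{and}\qquad(1-\alpha)e+\alpha gw+\alpha^2(dq)^2.$$

Both $b$ and $e$ are positive initially, so they remain positive. Admissibility then gives $c\tau\le q,D'\le C\tau$, together with the bounds on $g$ in (22).

As before, we may assume $\alpha_k\to1$. A predictor has $f\ge\tau$, so $b_c\ge cb$ and $e_c\ge c(gb+\tau^2)$. A corrector of any length gives $b^+\ge c\,b_ce_c/\tau_{k+1}$, because $e_c\le\Lambda\tau_{k+1}$. This proves (23) under Rule N.

Under Rule C, the unit corrector gives $u^+=gb^++(dq)^2/2$. Hence $0\le u\le C(\sqrt\tau\,b+\tau^2)$ at the next predictor. If $\sqrt\tau\,b\ge\tau^2$, then $\zeta\ge c$ by (16). Otherwise the term $\tau_k^2$ already dominates the last factor of (23). So (23) holds in both cases, and the argument for Theorem 4.1(i) applies. ∎

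## 5 Concluding Remarks

We have shown how far the local results of [13] can be taken with unit corrector steps. Suitable predictor steps give superlinear convergence without the assumptions made there on the generated sequence and on the condition numbers. On the other hand, no fixed bound $\bar\kappa>1$ on the condition numbers raises the guaranteed order above $7/5$. Per Newton system, the orders for arbitrary scalings with $m=1,2,3$ are $(7/5)^{1/2}\approx1.183$, $(16/9)^{1/3}\approx1.211$ and $2^{1/4}\approx1.189$, so two correctors are the most economical choice.

The step lengths of Section 3 depend on the problem through $K$ and $\bar\tau$. They need not lie in the interval prescribed in [13], and we claim no polynomial bound for the initial phase. We have not determined the exact order for $s>3/8$. Our two-corrector example is noncommutative, so for commutative scalings with two correctors our results only place the order between $16/9$ and $2$.
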